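# Approximate Cores of Many-to-Many Matching Markets with Master Preference Lists and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kamiyama gave polynomial-time algorithms for super-stable and strongly stable many-to-many matchings with a master list and matroid constraints. These matchings are immune to deviations by pairs. We determine how far this guarantee extends to coalitions when every agent has its own matroid and a positive additive utility, and the utilities of each hospital are ordered by the master list. Let $\rho$ be the largest value of $\mathrm{rank}/(\mathrm{girth}-1)$ over the matroids of the hospitals. We prove that no coalition can improve on a weakly stable matching by a factor greater than $\rho$ for all of its members. Our main result is that no other choice of matching has a better guarantee. For every rational $\rho>1$ and every $1\le\alpha<\rho$, there is an instance in which every matching is blocked by a factor greater than $\alpha$, even though all lists are strict and each resident takes at most two hospitals. Moreover, it is $\Sigma_2^p$-hard to distinguish such instances from instances with a non-empty core. With two master lists, the same holds for every fixed $\alpha\ge1$, even for matroids of rank at most two.

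## KEYWORDS

Stable matching; Core; Matroid; Master list

## 1 INTRODUCTION

In the one-to-one market of Gale and Shapley [6], a matching that no pair can improve on cannot be improved on by any coalition. This is a main reason for defining stability through pairs.

For lists with ties, Irving [8] distinguished weak stability, strong stability, and super-stability. In many-to-one markets, all three keep their coalitional meaning. Weakly stable matchings belong to the core, strongly stable matchings form the strong core, and super-stable matchings form the super core. For responsive preferences, this was proved by Bonifacio, Juarez, Neme, and Oviedo [3] under quotas and by Kamiyama [13] under matroid constraints.

A master list is a ranking of the residents that all hospitals follow [9]. Under a master list and matroid constraints, Kamiyama solved the super-stable and strongly stable matching problems in polynomial time, first for many-to-one markets [10] and then for many-to-many markets [11]. Algorithms that need no master list followed [12, 14].

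In many-to-many markets, however, pairs do not represent coalitions. Sotomayor [18] showed that the pairwise stable matchings can all lie outside the strong core, and Konishi and Ünver [16] gave an example with an empty core (see also [4]). Biró and Csáji [2] proved that deciding whether the strong core is non-empty is NP-hard, even for lexicographic preferences and quotas of at most two. These results concern exact cores and do not impose a master list. They leave open whether the matchings of [11], or any other matchings in that model, resist coalitions at least approximately.

In this paper, we answer this question for positive additive utilities and a separate matroid at each hospital. A matching is in the $\alpha$-core if no coalition can give each of its members more than $\alpha$ times that member's current utility. Multiplicative relaxations of this kind were studied for pairs by Anshelevich, Das, and Naamad [1] and for single hospitals by Kawase and Iwasaki [15]. Let $\rho$ be the largest value of $\mathrm{rank}/(\mathrm{girth}-1)$ over the matroids of the hospitals. We prove the following.

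- Under a master list, every weakly stable matching is in the $\rho$-core (Theorem 4.2). This covers every matching returned by the algorithms of [11].
- For every rational $\rho>1$ and every $1\le\alpha<\rho$, the $\alpha$-core can be empty under a master list. It is $\Sigma_2^p$-hard to distinguish this case from the case of a non-empty super core (Theorem 5.5). The instances have strict lists, and each resident has a partition matroid of rank at most two.
- If each hospital follows one of two master lists, then these negative results hold for every fixed $\alpha\ge1$, with all ranks at most two (Theorem 5.7).

Thus, for hospitals of rank at most $q$, the best factor is exactly $q$ under one master list, and for $q\ge2$ it is unbounded under two. Furthermore, the existence problems for the core, the strong core, and the super core are $\Sigma_2^p$-complete under a master list (Corollary 5.6). Such completeness was known for the core of additive hedonic games [20]. Our lower bounds use matroids other than plain quotas, so they do not subsume the results of [2].

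## 2 PRELIMINARIES

We write $X+x$ for $X\cup\{x\}$, $X-x$ for $X\setminus\{x\}$, and $[n]$ for $\{1,\dots,n\}$. For matroid terminology, see [17].

An *instance* has a finite simple bipartite graph $G=(V,E)$ between a set $R$ of *residents* and a set $H$ of *hospitals*. For $N\subseteq E$, let $N(v)$ be the set of edges of $N$ at $v$, and let $V(N)$ be the set of their ends over all of $N$. We say that $v$ *holds* the edges of $N(v)$ in $N$.

Each vertex $v$ has a loopless matroid $\mathbf P_v$ on $E(v)$ and a *utility* $u_v\colon E(v)\to\mathbb Q_{>0}$. Define $u_v(N):=\sum_{e\in N(v)}u_v(e)$. A set $M\subseteq E$ is a *matching* if $M(v)$ is independent in $\mathbf P_v$ for every $v$.

A complete and transitive relation $\succsim_H$ on $R$ is a *master list* if, for all edges $(r,h)$ and $(s,h)$,
$$u_h(r,h)\ge u_h(s,h)\iff r\succsim_H s .$$
The hospitals therefore share an order, but not necessarily numerical utilities. An instance is *strict* if every $u_v$ is injective.

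This is the model of [11], with utilities representing the preference lists. The matroid of the hospital side is here the direct sum of the matroids $\mathbf P_h$, so that each hospital can act as a separate agent.

Let $M$ be a matching and $e\in E(v)\setminus M$. The vertex $v$ *strongly prefers* $e$ if one of the following holds.

- $M(v)+e$ is independent.
- $M(v)+e-f$ is independent for some $f\in M(v)$ with $u_v(e)>u_v(f)$.

The matching $M$ is *weakly stable* if no edge of $E\setminus M$ is strongly preferred by both of its ends. The strongly stable and super-stable matchings of [11] exclude further blocking edges that involve ties, so they are weakly stable. In a strict instance, the three notions coincide.

### 2.1 Cores

Let $\alpha\ge1$, let $M$ be a matching, and let $N$ be a non-empty matching.

- $N$ *$\alpha$-blocks* $M$ if $u_v(N)>\alpha\,u_v(M)$ for every $v\in V(N)$.
- $N$ *weakly improves on* $M$ if $u_v(N)\ge u_v(M)$ for every $v\in V(N)$.

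The *$\alpha$-core* is the set of matchings that are not $\alpha$-blocked, and the *core* is the $1$-core. A matching $M$ is in the *strong core* if no $N$ weakly improves on it with at least one strict inequality. It is in the *super core* if every $N$ that weakly improves on it is a subset of $M$. We have
$$\text{super core}\subseteq\text{strong core}\subseteq\text{core}\subseteq\alpha\text{-core}.\tag{1}$$

Our upper bound also allows the members of a coalition to keep old edges to outsiders. A non-empty set $S\subseteq V$ *setwise $\alpha$-blocks* $M$ if there is a matching $N$ such that every edge of $N\setminus M$ has both ends in $S$, and $u_v(N)>\alpha\,u_v(M)$ for every $v\in S$. If $N$ $\alpha$-blocks $M$, then $V(N)$ setwise $\alpha$-blocks $M$.

### 2.2 Example

A hospital has a *quota* $q$ if it may hold any $q$ or fewer edges. It has in addition a *sub-quota* $\gamma<q$ if at most $\gamma$ of these edges may come from a specified subset. A resident has *two slots* if her edges are split into at most two classes and she may hold at most one edge from each class. For example, she may take one morning post and one afternoon post.

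These constraints define matroids, and our lower bounds use no others. In complexity statements, they are given explicitly.

## 3 MATROIDS

Let $\mathbf P$ be a loopless matroid of rank $\mathbf r(\mathbf P)$. Its *girth* is the smallest size of a circuit. Define
$$\rho(\mathbf P):=\frac{\mathbf r(\mathbf P)}{\mathrm{girth}(\mathbf P)-1},$$
and define $\rho(\mathbf P):=1$ if $\mathbf P$ has no circuit. Then $\rho(\mathbf P)\ge1$, with equality exactly for uniform matroids, that is, for plain quotas. A quota $q$ with a sub-quota $\gamma$ gives $\rho(\mathbf P)\le q/\gamma$.

If $I$ is independent and $I+e$ is not, then $I+e$ contains a unique circuit. Let $\mathrm D_{\mathbf P}(e,I)$ be this circuit with $e$ removed. It consists of the elements $f\in I$ for which $I+e-f$ is independent [17]. The next lemma is the usual optimality criterion for the greedy algorithm.

**Lemma 3.1.** *Let $u$ be a positive weight function, and let $I,J$ be independent sets of $\mathbf P$ with $u(J)>u(I)$. Then for some $e\in J\setminus I$, either $I+e$ is independent or $u(e)>u(f)$ for some $f\in\mathrm D_{\mathbf P}(e,I)$.*

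*Proof.* Suppose not. For $t>0$, let $I_t$ and $J_t$ be the sets of elements of weight at least $t$ in $I$ and $J$. For each $e\in J_t\setminus I_t$, we have $\mathrm D_{\mathbf P}(e,I)\subseteq I_t$. Thus, $I_t$ is a maximal independent subset of $I_t\cup J_t$, and $|J_t|\le|I_t|$. Integrating over $t$ gives $u(J)\le u(I)$, a contradiction. □

## 4 UPPER BOUND

In this section, the instance has a master list, and $\rho:=\max_{h\in H}\rho(\mathbf P_h)$. We first recall that serial dictatorship gives a weakly stable matching.

**Lemma 4.1.** *A weakly stable matching exists and can be found with at most $2|E|$ independence tests.*

*Proof.* Scan the residents in an order compatible with $\succsim_H$, and scan the edges of each resident from best to worst. Add an edge whenever the result is a matching. A rejected edge $e$ forms a circuit with previously chosen edges at one of its ends $v$. These edges stay in the matching, and $v$ values each of them at least as highly as $e$. Thus, $v$ does not strongly prefer $e$. □

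The next proof starts from the highest-ranked member of a coalition, as is standard for serial dictatorship.

**Theorem 4.2.** *In an instance with a master list, no weakly stable matching is setwise $\rho$-blocked. In particular, the $\rho$-core is non-empty and contains all weakly stable, strongly stable, and super-stable matchings.*

*Proof.* Suppose that $S$ setwise $\rho$-blocks a weakly stable matching $M$ by means of $N$. Every member of $S$ holds an edge of $N\setminus M$, so $S$ contains a resident. Let $r$ be a highest-ranked resident in $S$.

By Lemma 3.1, $r$ strongly prefers some edge $e=(r,h)$ in $N\setminus M$. Then $h\in S$, and $h$ does not strongly prefer $e$. Hence, $M(h)+e$ is dependent. Define
$$t:=u_h(e),\qquad q:=\mathbf r(\mathbf P_h),\qquad \gamma:=\mathrm{girth}(\mathbf P_h)-1 .$$
The set $\mathrm D_{\mathbf P_h}(e,M(h))$ has at least $\gamma$ edges, each of utility at least $t$ to $h$. In particular, $\gamma t\le u_h(M)$. By the choice of $r$, every edge of $N(h)\setminus M$ has utility at most $t$ to $h$. Therefore,
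$$u_h(N)\le qt+\sum_{f\in M(h)}\max\{u_h(f)-t,0\}\le u_h(M)+(q-\gamma)t\le\frac q\gamma\,u_h(M).$$
This contradicts $u_h(N)>\rho\,u_h(M)$. Non-emptiness follows from Lemma 4.1. □

## 5 LOWER BOUND

In this section, we prove that the factor in Theorem 4.2 cannot be reduced, whichever matching is chosen.

The blocking coalitions in our instances are cycles of favors. Each favor is an edge that one end values little and the other end needs. Such a cycle is itself a matching, and satisfying just one of its members is enough to break it up. Thus, the difficulty is to keep all members of some cycle unsatisfied. We construct a *link* that can pass a favor from one resident to another within a coalition, but never delivers that favor in a matching of the $\alpha$-core.

### 5.1 Colored digraphs

A *colored digraph* $D$ is a digraph, with loops and parallel arcs allowed, together with the following data.

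- Each arc has a color in $\{1,2\}$ at its tail and a color in $\{1,2\}$ at its head.
- Some of the nodes are grouped into disjoint ordered pairs $(x,\bar x)$.

A directed cycle without repeated nodes is *proper* if, at each of its nodes, the entering and leaving arcs have different colors. A *selection* consists of exactly one node from each pair. We call $D$ *coverable* if some selection meets every proper cycle.

The next proof is a quantified version of the forbidden-pairs reduction of Gabow, Maheshwari, and Osterweil [5]. See [7] for related hardness of alternating directed cycles.

**Lemma 5.1.** *Deciding whether a colored digraph is coverable is $\Sigma_2^p$-hard.*

*Proof.* Given a CNF formula $\varphi(\xi,\eta)$, it is $\Sigma_2^p$-hard to decide whether some assignment to the variables $\xi$ makes $\varphi$ unsatisfiable in $\eta$ [19]. Add the clause $\xi_k\vee\neg\xi_k$ for every variable $\xi_k$, and let $C_1,\dots,C_m$ be all the clauses.

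Create nodes $t_1,\dots,t_m$, and put $t_{m+1}:=t_1$. Create a node $n_o$ for each occurrence $o$ of a literal, and a node $n_{\{o,o'\}}$ for each two occurrences $o,o'$ of complementary literals. For each occurrence $o$ in $C_j$, add a directed path $B_o$ from $t_j$ to $t_{j+1}$ whose inner nodes are $n_o$ and all nodes $n_{\{o,o'\}}$.

At $t_j$ and $n_o$, entering arcs have color 1 and leaving arcs have color 2. At $n_{\{o,o'\}}$, the path of the positive literal enters with color 1 and leaves with color 2. The other path enters with color 2 and leaves with color 1. Finally, pair the two nodes $n_o$ of each added clause.

A proper cycle cannot change paths at $n_{\{o,o'\}}$, and it cannot visit this node twice. Thus, proper cycles correspond exactly to choices of one occurrence from each clause, no two of which are complementary.

Identify a selection with the assignment to $\xi$ that makes the selected literals false. A proper cycle avoids the selection if and only if it chooses the true literal in each added clause. Such a cycle exists if and only if the assignment extends to a satisfying assignment of $\varphi$. □

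### 5.2 Construction

Fix integers $q>\gamma\ge1$ and a number $\alpha$ with $1\le\alpha<q/\gamma$. Choose a rational $\delta\in(0,1]$ such that $\beta:=(1+\delta)\alpha$ satisfies $\beta<q/\gamma$, and also $\beta<2$ if $\alpha<2$. Then choose an integer $K$ such that
$$K>2q\beta,\qquad\text{and}\qquad 2K>\beta(K+1)\ \text{ if }\alpha<2 .$$
Notice that $K>4$. Given a colored digraph $D$, we construct an instance $\mathcal I(D)$. Each vertex $v$ first gives each of its edges a *weight* $w_v(e)$. The utilities will be small perturbations of these weights.

Every node of $D$ is a resident. Some edges of $G$ will be *oriented*. Such an edge is an *out-edge* of its tail and an *in-edge* of its head.

**Links.** Put $T:=\gamma(3q+1)+1$. For each arc of $D$, say from $x$ to $y$, create the following new vertices:

- a set $A$ of two hospitals, a set $L$ of $3q$ residents, and a set $F$ of $3q+1$ hospitals;
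- residents $r_i,s_i$ and hospitals $g_i,p_i$ for each $i\in[T]$;
- a hospital $g_0$.

We call $g_0,g_1,\dots,g_T$ *gates*. For every $i\in[T]$, the link contains the oriented edges
$$x\to A\to L\to F\to r_i\to g_i\to s_i\to g_0\to y ,$$
where an arrow at a set stands for one edge at each of its members. Thus, $A\to L$ and $L\to F$ are complete bipartite graphs.

The link also contains the unoriented edges $(r_i,p_i)$ and $(s_i,p_i)$. The hospital $p_i$ has quota 1.

**Leaves and constraints.** The nodes of $D$ and the link vertices other than the $p_i$ are called *main vertices*. We attach to each main vertex some new neighbors of degree one, called its *leaves*.

| Main vertex | Leaves | Constraint |
|---|---|---|
| node of $D$ | 2 | at most one edge of each color |
| resident in $L$, $r_i$, $s_i$ | 1, 0, 1, respectively | at most one in-edge and at most one other edge |
| hospital in $A$ | $q$ | quota $q$ |
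| hospital in $F$ | $\gamma$ | quota $q$, with sub-quota $\gamma$ on edges that are not in-edges |
| gate | 3 | quota 2; if $\alpha\ge2$, also sub-quota 1 on edges that are not in-edges |

At a node, an oriented edge has the color of the corresponding end of its arc. The two leaf edges have colors 1 and 2.

**Pairs.** For each pair $(x,\bar x)$, create a resident $d$ and hospitals $c,c'$, together with the edges
$$(d,c),\quad(x,c),\quad(\bar x,c),\quad(d,c'),\quad(\bar x,c').$$
The resident $d$ may hold both of her edges, and $c,c'$ have quota 2. The edges $(x,c)$ and $(\bar x,c)$ have color 1, and $(\bar x,c')$ has color 2.

**Weights.** A hospital in $F$ gives weight 1 to all of its edges. With this exception, the weights are as follows.

| Edge | Weights |
|---|---|
| oriented edge | $1$ for the tail, $K^2$ for the head |
| leaf edge, $(r_i,p_i)$, $(d,c)$ | $K$ for both ends |
| $(s_i,p_i)$, $(x,c)$, $(\bar x,c)$ | $K^3$ for the resident, $1$ for the hospital |
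| $(d,c')$, $(\bar x,c')$ | $1$ for both ends |

**Master list.** Rank the residents in the following groups, from best to worst:

1. the leaves of the hospitals in the sets $F$;
2. the residents $r_i$;
3. the leaves of the gates $g_i$ with $i\ge1$;
4. the residents $s_i$;
5. the leaves of the gates $g_0$, and the residents $d$;
6. the nodes of $D$;
7. the leaves of the hospitals in the sets $A$;
8. the residents in the sets $L$.

Within each group, use any strict order with $x\succ_H\bar x$ for every pair. By the table, the weights given by each hospital are non-increasing along this list.

**Utilities.** Number the edges of each vertex $v$ as $e_1,\dots,e_k$ in non-decreasing order of weight. At a hospital, do this by following the master list from worst to best. Define
$$u_v(e_j):=\left(1+\delta j/k\right)w_v(e_j).$$
Then the instance is strict, $\succsim_H$ is a master list, and $w_v\le u_v\le(1+\delta)w_v$. Consequently, for a matching $M$ and a non-empty matching $N$,
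$$w_v(N)>\beta\,w_v(M)\ \text{ for all }v\in V(N)\quad\Longrightarrow\quad N\ \alpha\text{-blocks }M.\tag{2}$$

Every resident has two slots, and every hospital has rank at most $q$. Furthermore, $\rho(\mathbf P_h)\le q/\gamma$ for every hospital $h$. For the gates, this holds because a sub-quota is used only when $2\le\alpha<q/\gamma$.

### 5.3 Analysis

**Lemma 5.2.** *Let $M$ be in the $\alpha$-core of $\mathcal I(D)$. Then the following hold in $M$.*

(i) *A gate that holds its out-edge also holds an in-edge.*

(ii) *No gate $g_0$ and no node of $D$ holds an in-edge.*

(iii) *For each pair $(x,\bar x)$, at most one of $(x,c)$ and $(\bar x,c)$ is in $M$.*

*Proof.* We use (2) throughout.

(i) Suppose that a gate $g$ holds its out-edge and no in-edge. If $\alpha\ge2$, then $w_g(M)=1$ and its leaves are unmatched. Any of its leaf edges then $\alpha$-blocks $M$. If $\alpha<2$, then $w_g(M)\le K+1$ and two of its leaves are unmatched. Their two edges $\alpha$-block $M$, since $2K>\beta(K+1)$.

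(ii) Suppose that $(s_i,g_0)\in M$. Then $s_i$ holds neither her leaf edge nor $(s_i,p_i)$. She holds her in-edge $(s_i,g_i)$, since otherwise $w_{s_i}(M)=1$ and her leaf edge $\alpha$-blocks $M$. By (i), $(r_i,g_i)\in M$, and hence $(r_i,p_i)\notin M$.

Thus, $p_i$ is unmatched and $w_{s_i}(M)=K^2+1$. Since $K^3>\beta(K^2+1)$, the edge $(s_i,p_i)$ $\alpha$-blocks $M$, a contradiction. Therefore, $g_0$ holds no in-edge. By (i), it does not hold its out-edge. Every in-edge of a node is the out-edge of some gate $g_0$, which proves (ii).

(iii) If both edges are in $M$, then $w_c(M)=2$ and $w_d(M)\le1$. Hence, $(d,c)$ $\alpha$-blocks $M$. □

**Lemma 5.3.** *If $D$ is not coverable, then the $\alpha$-core of $\mathcal I(D)$ is empty.*

*Proof.* Suppose that $M$ is in the $\alpha$-core. By Lemma 5.2(iii), some selection contains all nodes that hold an edge to a hospital $c$. Let $Z$ be a proper cycle avoiding this selection. By Lemma 5.2(ii), every node $x$ of $Z$ has $w_x(M)\le2K$.

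Consider the link of an arc of $Z$ from $x$ to $y$. We can choose the following vertices so that none of them holds an in-edge in $M$.

- A hospital $h_A\in A$. The two edges from $x$ to $A$ have the same color, so at most one is in $M$.
- A set $L'\subseteq L$ of $q-1$ residents. The hospitals in $A$ hold at most $2q$ edges.
- A hospital $h_F\in F$. The residents in $L$ hold at most $3q$ out-edges.
- A resident $r_i$. The hospitals in $F$ hold at most $\gamma(3q+1)<T$ out-edges.

For this $i$, we have $(r_i,p_i)\in M$. Otherwise, both ends have weight at most 1 in $M$, and this edge $\alpha$-blocks $M$. Hence, $(s_i,p_i)\notin M$ and $g_i$ holds no in-edge. By Lemma 5.2, neither $s_i$ nor $g_0$ holds an in-edge. It follows that
$$w_{h_F}(M)\le\gamma,\qquad w_v(M)\le qK\quad\text{for all }v\in L'\cup\{h_A,r_i,g_i,s_i,g_0\}.$$

Let $N$ be the union, over the arcs of $Z$, of the edge sets
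$$x\to h_A\to L'\to h_F\to r_i\to g_i\to s_i\to g_0\to y .$$
In $N$, each $h_A$ holds $q$ edges. Each $h_F$ holds $q$ edges, of which only one is not an in-edge. Every other vertex of $V(N)$ holds one in-edge and one out-edge. At a node, these have different colors because $Z$ is proper. Thus, $N$ is a matching.

Each hospital $h_F$ has
$$w_{h_F}(N)=q>\beta\gamma\ge\beta\,w_{h_F}(M).\tag{3}$$
Every other vertex $v\in V(N)$ has $w_v(N)\ge K^2>\beta qK\ge\beta\,w_v(M)$. By (2), $N$ $\alpha$-blocks $M$, a contradiction. □

**Lemma 5.4.** *If $D$ is coverable, then the super core of $\mathcal I(D)$ is non-empty.*

*Proof.* Fix a selection meeting every proper cycle. Define a matching $M$ as follows.

- It contains all edges $(r_i,p_i)$, $(d,c)$, and $(d,c')$.
- Each gate holds its two best leaf edges if $\alpha<2$, and its best leaf edge if $\alpha\ge2$.
- For a pair in which $x$ is selected, $x$ holds $(x,c)$ and its leaf edge of color 2.
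- For a pair in which $\bar x$ is selected, $\bar x$ holds $(\bar x,c)$ and $(\bar x,c')$.
- Every other main vertex holds all of its leaf edges.

Notice that $M$ has no oriented edge. Let $N$ weakly improve on $M$. We prove that $N\subseteq M$.

**Claim 1.** *A selected node in $V(N)$ holds its edge to $c$ in $N$. If $c\in V(N)$, then $N(c)=M(c)$, and if in addition $\bar x$ is selected, then $N(\bar x)=M(\bar x)$.*

*Proof.* Without its edge to $c$, a node has utility at most $4K^2<K^3$. This proves the first statement.

Let $c\in V(N)$. Without $(d,c)$, its utility is at most $4<K$. With $(d,c)$ alone, it is also worse off than in $M$. Thus, $c$ holds $(d,c)$ and one of $(x,c),(\bar x,c)$.

If $x$ is selected, then the second edge is $(x,c)$, because $x\succ_H\bar x$. Assume that $\bar x$ is selected. Then $d$ and $c'$ hold all of their edges in $M$, so each of them must keep all of its edges if it belongs to $V(N)$. From $(d,c)\in N$, we obtain $(d,c')\in N$ and then $(\bar x,c')\in N$. The first statement now gives $(\bar x,c)\in N$. □

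**Claim 2.** *If a main vertex $v\in V(N)$ holds no in-edge in $N$, then $N(v)=M(v)$.*

*Proof.* For a selected node $\bar x$, this follows from Claim 1. Let $v$ be any other main vertex.

By Claim 1, $N$ has no edge between $c$ and an unselected node. It also has no edge $(s_i,p_i)$, because $p_i$ would be worse off. Delete these edges and all in-edges from $E(v)$. Among the remaining edges, $M(v)$ consists of the best edge of each non-empty slot if $v$ is a resident. If $v$ is a hospital, it consists of the best edges, as many as the constraint permits. For a hospital in $F$, this uses the fact that its leaves precede the residents $r_i$ in the master list.

Thus, $M(v)$ is the unique independent set of maximum utility among the remaining edges. Since $u_v(N)\ge u_v(M)$, the claim follows. □

Suppose that $N$ contains an oriented edge. By Claim 2, the tail of every oriented edge of $N$ holds an in-edge in $N$. Following in-edges backward, we find a directed cycle of oriented edges in $N$.

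The interior of a link is acyclic. It can be entered only from the tail of its arc and left only toward the head. Hence, our cycle corresponds to a directed cycle in $D$. That cycle is proper because $N$ is a matching, so it contains a selected node. This node holds two oriented edges in $N$, and by Claim 1 it also holds its edge to $c$. This is impossible with two slots.

Therefore, $N$ has no oriented edge, and Claim 2 applies to all main vertices in $V(N)$. Every edge outside $M$ has a main vertex as an end. Hence, $N\subseteq M$. □

**Theorem 5.5.** *Fix integers $q>\gamma\ge1$ and a number $\alpha$ with $1\le\alpha<q/\gamma$. Consider strict instances with a master list in which every resident has two slots, and every hospital $h$ has a quota of at most $q$, at most one sub-quota, and $\rho(\mathbf P_h)\le q/\gamma$.*

(i) *Some such instance has an empty $\alpha$-core.*

(ii) *It is $\Sigma_2^p$-hard to distinguish such instances with a non-empty super core from such instances with an empty $\alpha$-core.*

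*Proof.* For (i), let $D$ have one node, no pairs, and one loop whose ends have different colors. It is not coverable, so Lemma 5.3 applies. For (ii), notice that $\mathcal I(D)$ can be constructed in polynomial time, and apply Lemmas 5.1, 5.3, and 5.4. □

By Lemma 4.1 and Theorem 4.2, a matching in the $(q/\gamma)$-core of these instances can always be found greedily. Thus, $q/\gamma$ is the exact threshold. The case $\gamma=1$ shows that the best factor for hospitals of rank at most $q$ is $q$.

**Corollary 5.6.** *Deciding non-emptiness is $\Sigma_2^p$-complete for each of the core, the strong core, and the super core, even for strict instances with a master list and matroids of rank at most two.*

*Proof.* We can guess a matching, and a violation of its membership can be verified in polynomial time. Thus, the problems are in $\Sigma_2^p$. Hardness follows from (1) and Theorem 5.5 with $q=2$ and $\gamma=\alpha=1$. □

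Finally, we show that a single master list is needed for any bounded factor.

**Theorem 5.7.** *Fix any $\alpha\ge1$. Statements* (i) *and* (ii) *of Theorem 5.5 hold for strict instances in which every matroid has rank at most two and every hospital follows one of two master lists.*

*Proof.* The $\alpha$-core grows with $\alpha$, so we may assume that $\alpha\ge2$. Use the construction with $q=2$, $\gamma=1$, $\delta=1$, $\beta=2\alpha$, and $K>4\beta$, with one change. The hospitals in the sets $F$ now give weight $K^2$ to their in-edges. They follow a second master list, obtained by moving the residents of the sets $L$ to the top.

The assumption $\beta<q/\gamma$ was used in the analysis only in (3), which is replaced by
$$w_{h_F}(N)\ge K^2>\beta\ge\beta\,w_{h_F}(M).$$
The proofs of Lemmas 5.2 and 5.4 do not use the weights that these hospitals give to their in-edges. Thus, the proof of Theorem 5.5 applies. □

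## 6 CONCLUSION

For positive additive utilities and a separate matroid at each hospital, a master list makes weakly stable matchings resist coalitions up to the factor $\mathrm{rank}/(\mathrm{girth}-1)$. No smaller factor can be guaranteed by any choice of matching, and no factor at all can be guaranteed with two master lists.

Our instances use two slots at the residents, and different hospitals give different numerical utilities to the same resident. The best factor remains open when all residents have plain quotas, and when all hospitals share one numerical score.
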